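# The Sample Complexity of Hierarchical Credit Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

The MAXQ method stores a value function as a sum of small tables, and it relies on the designer to mark each reward with the subtask responsible for it. Dietterich (1998) asked for algorithms that solve this hierarchical credit assignment problem autonomously. This paper determines how much experience such an algorithm needs. With correct markers, the worst-case learning time is proportional to the *sum* of the table sizes. Without markers, it is proportional to their *product*. If the markers only separate groups of consecutive levels, it is the sum over the groups of the product within each group. At every fixed depth, the upper and lower bounds agree to within polylogarithmic factors, and as the depth grows the cost of autonomy is exponential. The lower bound holds even when the transition probabilities are known. The paper also characterizes the hierarchies for which correct markers exist, and it shows that markers which merely make the optimal policy's value function representable can be useless for learning.

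## 1 Introduction

A central argument for hierarchical reinforcement learning has three steps: (a) each subtask can ignore most of the state, (b) the value function therefore has few parameters, and (c) few parameters can be learned from little experience. The MAXQ decomposition (Dietterich, 1998) made the first two steps precise. It also exposed a difficulty. A subtask that ignores a state variable cannot predict the rewards that depend on it, so those rewards must be charged to another subtask. Dietterich had the designer attach a marker to each reward, and he left open the problem of doing without this help. The question is raised again in Dietterich (2000, Section 5.3).

Three lines of research bear on it. The first gives finite-sample guarantees for hierarchical learners (Jong & Stone, 2008; Wen et al., 2020; Robert, Pike-Burke, & Faisal, 2023; Jonsson et al., 2026). Like work on additive reward architectures (Russell & Zimdars, 2003; van Seijen et al., 2017), it takes the rewards of each component as given. The second concerns a *single* abstract table. Dong, Van Roy, and Zhou (2019) showed that if one table can hold the optimal action values, then the experience needed is nearly linear in its size. The third concerns arbitrary linear representations of the optimal action values, where learning can require exponentially many samples (Weisz, Amortila, & Szepesvári, 2021; Wang, Wang, & Kakade, 2021; Weisz, Szepesvári, & György, 2022). Those lower bounds use dense feature vectors. They do not say what a sum of two, three, or four tables costs, or whether decomposing the reward helps.

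In this paper, we answer both questions. Consider a hierarchy with $D$ levels and a few tables of $n$ entries at each level. With correct markers, about $n$ steps suffice. Without them, about $n^D$ steps are necessary and sufficient. This is the size of the table obtained by multiplying the abstractions together, so in the worst case the best autonomous algorithm simply abandons the additive decomposition. Partial help gives intermediate exponents. For instance, if $D=4$ and the designer says only whether a reward belongs to the upper or the lower two levels, the cost is about $n^2$. Step (c) of the argument therefore depends on the markers as well as on the number of parameters.

Section 2 defines the model, and Section 3 characterizes when correct markers exist. Section 4 gives a learning algorithm that uses whatever markers are available. Section 5 proves the matching lower bound, which is the main result.

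## 2 The MAXQ Hierarchy with Markers

Suppose that a taxi's fare depends on which passenger it is carrying, but that the Putdown action ignores the identity of the passenger. The table for Putdown cannot predict the fare. If the fare is charged to a parent task that does see the passenger, then each table has a target that it can learn. We now formalize this situation.

Let $M$ be a finite, undiscounted, episodic Markov decision problem (MDP) with transition probabilities $P(s'|s,u)$ and rewards $R(s'|s,u)$. Its episodes are called *trials*. A *MAXQ graph* is a rooted acyclic graph of Max nodes whose leaves are primitive actions. Its edges are called Q nodes, and its *depth* $D$ is the largest number of Max nodes on a path.

Each composite (non-leaf) node has a set of states in which it is *terminated*. This set contains the terminal states of $M$, and for the root it contains nothing else. A child is *available* if it is primitive or not terminated. We assume that every unterminated node has an available child.

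The graph is executed with a stack, which initially holds the root. Before each step, the stack is extended through available children to a root-to-leaf path $p=(i_1,\ldots,i_d)$. The leaf is executed and removed. Further nodes are then removed for as long as the lowest remaining node is terminated. A pair $(s,p)$ that can arise in this way is a *configuration*.

Choosing the extensions is itself an MDP, whose optimal policies are the hierarchically optimal ones (Parr & Russell, 1998). Let $Q^*(s,p)$ be its optimal action-value function, and let $V^*(s)$ be the optimal value of a trial that starts in $s$. We assume that from every configuration, however the choices are made, the trial ends within $H$ steps in expectation. The Bellman optimality equation then has $Q^*$ as its only solution (Bertsekas & Tsitsiklis, 1996, Section 2.2).

Each Q node $(i,a)$ has a table for $C_i(s,a)$, and each leaf $u$ has a table for $V_u(s)$. Every table is indexed by its own abstraction of $s$, which is known to the learner. For a composite node we put $V_i(s)=0$ if $i$ is terminated, and otherwise

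$$V_i(s)=\max_{a\text{ available}}\,[C_i(s,a)+V_a(s)].$$

A configuration selects one entry for each node on its path. We write $c_j(s,p)=C_{i_j}(s,i_{j+1})$ for $j<d$ and $c_d(s,p)=V_{i_d}(s)$. The value that the graph assigns to the configuration is

$$Q(s,p)=c_1(s,p)+\cdots+c_d(s,p). \tag{1}$$

A *reward decomposition* divides each reward into portions $R_1(s'|s,p),\ldots,R_d(s'|s,p)$, one for each node on the stack. So that subtasks remain context independent, $R_j$ may depend on $p$ only through $i_j,\ldots,i_d$. After a step to $s'$, the amount that node $i_j$ still has to account for is

$$W_j(s')=\begin{cases}C_{i_j}(s',i_{j+1}) & \text{if } i_{j+1}\text{ is still on the stack,}\\ V_{i_j}(s') & \text{if } i_j\text{ is now the lowest node,}\\ 0&\text{if } i_j\text{ has been removed.}\end{cases}$$

We call the decomposition *correct* if the tables can be filled so that, for every configuration and every $j$,

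$$c_j(s,p)=E\,[R_j(s'|s,p)+W_j(s')]. \tag{2}$$

This is the one-step form of Dietterich's decomposition equations, required to hold whatever the nodes below $i_j$ have chosen. In other words, each node can predict its own portion, and each node bears the cost of its own mistakes. Requiring this makes our lower bound stronger. Theorem 4 will show that the upper bound fails if the equations hold only when the lower nodes act optimally.

Finally, we describe what the designer reveals. Some set of nodes, including the root, is *marked*. After each step, for every marked node on the stack, the learner is told the total portion of that node and the nodes below it. For the root, this is just the ordinary reward.

Cut each path immediately above each marked node, and call the pieces *segments*. A segment includes the Q node, if there is one, that leads out of its last Max node. By subtraction, the learner knows the total portion of every segment. A *joint entry* consists of a segment together with one entry from each of its tables. The number of joint entries is

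$$Z=\sum_{\text{segments}}\ \ \prod_{\text{tables of the segment}}(\text{size of the table}). \tag{3}$$

If all nodes are marked, $Z$ is the total number $N$ of table entries. If only the root is marked, $Z$ is the sum over paths of the product of the table sizes along the path.

We measure performance by the *regret* after $T$ primitive steps with rewards $r_1,\ldots,r_T$:

$$L_T=\sum_{\text{trials begun}}V^*(\text{starting state})-\sum_{t=1}^T r_t .$$

## 3 A Representation Theorem

When does the credit assignment problem have a solution? The following theorem shows that the only obstacle is the expressive power of the sum in Equation (1).

**Theorem 1** *A correct decomposition exists if and only if the tables can be filled so that $Q(s,p)=Q^*(s,p)$ for every configuration. Moreover, any tables satisfying (2) have this property.*

**Proof:** The definitions of $W_j$ and $V_i$ give

$$\sum_j W_j(s')=\max_{p'}Q(s',p'), \tag{4}$$

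where $p'$ ranges over the extensions of the remaining stack. Both sides are zero if the trial has ended. Summing (2) over $j$ therefore gives the Bellman optimality equation for $Q$, so $Q=Q^*$.

Conversely, suppose that $Q=Q^*$. In the manner of potential-based shaping (Ng, Harada, & Russell, 1999), put $R_j=c_j(s,p)-W_j(s')$ for $j\ge2$, and give the rest of the reward to the root. Each $R_j$ depends on $p$ only through $i_j,\ldots,i_d$, and (2) holds for $j\geq 2$. For the root, (4) and the Bellman equation give

$$E[R_1+W_1]=E\Big[R+\sum_jW_j\Big]-\sum_{j\ge2}c_j=Q(s,p)-\sum_{j\ge2}c_j=c_1 .$$

**End of Proof.**

Thus the problems we study are exactly those whose optimal action values fit into the graph. With the right tables, each node can choose greedily without regard to its context, and the resulting policy is hierarchically optimal.

## 4 A Learning Algorithm

Our algorithm stores one number $\theta(e)$ for each joint entry $e$. If all nodes are marked, these are the ordinary MAXQ tables. Let $Q_\theta(s,p)$ be the sum of $\theta$ over the joint entries selected by $(s,p)$. The algorithm always extends the stack so as to maximize $Q_\theta$, which can be done by dynamic programming over the segments. It has a learning rate $\alpha$ and an exploration bonus $\beta$, and it initializes every entry to $2H+\beta$.

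Consider a step from $(s,p)$ to $s'$. Let $e_1,e_2,\ldots$ be the joint entries of $(s,p)$ from the top down, and let $\rho_1,\rho_2,\ldots$ be the observed portions of their segments. Let $h$ be the index of the segment containing the lowest node that remains on the stack, with $h=0$ if the trial has ended.

The algorithm first chooses the next path $p'$, whose joint entries in $s'$ are $e'_1,e'_2,\ldots$. It then computes the targets

$$y_l=\begin{cases}\rho_l+\theta(e'_l)& l<h\\ \rho_h+\sum_{l'\ge h}\theta(e'_{l'})& l=h\\ \rho_l& l>h\end{cases} \tag{5}$$

and performs the updates

$$\theta(e_l):=(1-\alpha)\,\theta(e_l)+\alpha\,[\min(y_l,2H)+\beta]. \tag{6}$$

Updating every running task at every step is the intra-option idea of Sutton, Precup, and Singh (1999). The use of optimism follows Jin et al. (2018) and Dong et al. (2019). When only the root is marked, the algorithm is a form of the aggregated Q learning of Dong et al. The analysis charges errors to the total decrease of the tables, as in Strehl et al. (2006).

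We make two assumptions. First, the decomposition is correct. Second, it is *normalized*: the rewards are scaled so that $\sum_j|R_j|\le1$ at every step.

**Theorem 2** *Let $0<\epsilon\le1$ and $0<\delta\le1/3$. Run the algorithm for $T$ steps with $\beta=\epsilon/(2D)$ and $\alpha=\beta^2/(8H^2\ln(ZT/\delta))$. Under these assumptions, with probability at least $1-\delta$,*

$$L_T\le \epsilon T+\frac{160\,D^2H^3}{\epsilon^2}\;Z\ln\frac{ZT}{\delta}.$$

**Proof:** We first bound the true values. Take tables satisfying (2), and let $A(s,p)=\sum_j|c_j(s,p)|$. Equation (2) gives $A(s,p)\le1+E\,A(s',p')$, where $p'$ is the greedy extension for these tables and $A$ is zero after the trial ends. Iterating gives $A\le H$.

Let $\theta^*(e)$ be the sum of the true entries that make up $e$. We ignore joint entries that occur in no configuration. Let $y_l^*$ be the target (5) computed with $\theta^*$ and its own greedy extension. Summing (2) over a segment, and using $A\le H$, we obtain

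$$E\,y_l^*=\theta^*(e_l),\qquad|\theta^*(e_l)|\le H,\qquad|y_l^*|\le2H .$$

The first $h-1$ segments are the same in every extension of the stack. Hence $y_h$ is the maximum, over all extensions, of $\rho_h+\sum_{l'\ge h}\theta(e'_{l'})$. It follows that every target is a nondecreasing function of $\theta$.

Next we show that the estimates remain optimistic. Fix an entry $e$. Let $\xi_i$ be the value of $y^*-\theta^*(e)$ at its $i$th update, or zero if there is no such update. The entries to be updated are determined before $s'$ is drawn, so the $\xi_i$ are martingale differences. Each lies in an interval of length $4H$. For fixed $n$, the weights $w_i=\alpha(1-\alpha)^{n-i}$ satisfy $\sum_{i\le n}w_i^2\le\alpha$. The Azuma–Hoeffding inequality gives

$$\Pr\Big[\sum_{i\le n}w_i\xi_i<-\beta\Big]\le\exp\Big(-\frac{\beta^2}{8H^2\alpha}\Big)=\frac{\delta}{ZT}.$$

With probability at least $1-\delta$, this happens for no $e$ and no $n\le T$. We assume this from now on.

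We claim that $\theta\ge\theta^*$ at all times. If this has held so far, then every update so far had $\min(y,2H)\ge y^*$. After the $n$th update of $e$, therefore,

$$\theta(e)-\theta^*(e)\ge(1-\alpha)^n\beta+\sum_{i\le n}w_i(\xi_i+\beta)=\beta+\sum_{i\le n}w_i\xi_i\ge0 .$$

The claim follows by induction. Since $\beta\le H$, every entry stays in $[-H,2H+\beta]\subseteq[-H,3H]$, and an update changes it by at most $4\alpha H$.

Finally, let $\Delta_t=\sum_l(\theta(e_l)-y_l)$ be the total error at step $t$, measured before the updates. We estimate $\sum_t\Delta_t$ in two ways. By (6), each term $\theta(e_l)-y_l$ is at most $\beta$ plus $1/\alpha$ times the signed decrease in $\theta(e_l)$. The net decrease of an entry over the whole run is at most $4H$. Hence

$$\sum_{t\le T}\Delta_t\le DT\beta+4HZ/\alpha. \tag{7}$$

On the other hand, adding up the targets in (5) gives

$$\Delta_t=Q_\theta(s,p)-r_t-Q_\theta(s',p'),$$

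where the last term is zero at the end of a trial. These terms telescope along a trial, except that the updates change $Q_\theta$ by at most $4\alpha HD$ per step. By optimism, each trial begins with $Q_\theta(s,p)\ge V^*(s)$. If the last trial is unfinished, its final value of $Q_\theta$ is at most $3HZ\le HZ/\alpha$. Hence

$$\sum_{t\le T}\Delta_t\ge L_T-4\alpha HDT-HZ/\alpha. \tag{8}$$

Since $4\alpha H\le\beta$, inequalities (7) and (8) give $L_T\le2DT\beta+5HZ/\alpha$. This is the stated bound. **End of Proof.**

The bound does not involve the number of states, and the abstract states need not form a Markov process. With all nodes marked, it is nearly linear in $N$ and polynomial in the depth. With only the root marked, the algorithm is autonomous, but it pays for the product of the table sizes.

## 5 Learning Without Markers

An autonomous learner still has only $N$ unknown parameters, so one might expect a cleverer algorithm to avoid the product. We show that none can, using a family of MDPs that we call the Password domain.

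Fix $k\ge2$ and positive integers $b_1,\ldots,b_k$, and let $B=\sum_jb_j$. A hidden password $z\in\{0,1\}^B$ is divided into $k$ pieces of lengths $b_1,\ldots,b_k$. A *literal* is one of the $2B$ statements of the form "bit $i$ of $z$ equals $x$."

The agent has $k$ slots, each holding a *claim*. A claim in slot $j$ is a list of literals. The first is arbitrary, and the rest are guesses for an initial part of piece $j$. The claim is *complete* when all $b_j$ bits have been guessed. It then has $m_j=b_j+1$ literals, counted with multiplicity. A claim is *true* if all its literals are true. The agent sometimes also holds one *spare* literal. It can see its claims and its spare, but it is not told which are true.

Let $m=\sum_jm_j=B+k$. A trial is a sequence of rounds, each with six phases.

1. **Draw.** With probability $1/(m+1)$ the trial ends. Otherwise one of the $m$ literals in the slots is drawn uniformly and copied to become the spare. Let $j$ be its slot.
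2. **Trade.** The agent may *keep* claim $j$ at a cost of $1-1/m_j$, or *swap* it at a cost of $1$. A swap draws one of that claim's literals uniformly and independently, and replaces the whole claim by the negation of that literal.
3. **Guess.** While some claim is incomplete, the agent appends one guessed bit per step to the first such claim.
4. **Check.** If all $k$ claims and the spare are true, the agent receives a *prize* of $1$.
5. **Drop.** The agent discards either the spare or one of the claims. In the second case, the spare moves into the empty slot as a one-literal claim.
6. **Guess.** The agent again completes any incomplete claim.

There are no other rewards. The primitive actions are $0,\ldots,k$. In the Drop phase they name the item to discard. In the Trade and Guess phases, action $0$ selects one alternative and all other actions select the other. In the remaining phases the action is ignored.

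The state records the phase, the claims, the spare, the selected slot, and the parity of the time step. Terminal states retain the claims. A trial begins in phase 6 with one-literal claims. The claim in slot 1 says that the first bit of $z$ is $0$, and the others say that it is $1$.

Only the prize depends on $z$, and it can be won only by guessing the entire password. Nevertheless, the optimal action values are additive. Let $v_j(s,u)$ be the probability that the claim in slot $j$ is true after action $u$ is taken in $s$. Let $\sigma(s)$ be $1$ if $s$ is in phase 2, 3, or 4 and the spare is true, and $0$ otherwise. Let $\mathrm{cost}(s,u)$ be the Trade cost, which is zero in the other phases.

**Lemma 1** *The optimal action-value function of the Password domain is*

$$Q^*(s,u)=\sum_{j=1}^kv_j(s,u)+\sigma(s)-\mathrm{cost}(s,u). \tag{9}$$

**Proof:** A round takes at most $2B+4\le4B$ steps, as does the initial guessing, and the expected number of Draws is $m+1$. So under any policy, from any state, the trial ends within $4B(m+2)\le12B^2$ expected steps. It therefore suffices to verify the Bellman equation.

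Let $Q$ be the right-hand side of (9), and let $V(s)=\max_uQ(s,u)$, with $V=0$ in terminal states. Let $\phi(s)$ be the number of true items among the claims and the spare. We compute $V$ in each phase.

- In the Draw and Check phases, $V=\phi$.
- In a Guess phase, $V=\phi$, because a true claim has a true extension and a false claim has none.
- In the Drop phase, $V=\phi$ if some item is false, and $V=\phi-1$ otherwise.
- In the Trade phase, suppose that claim $j$ has $f$ false literals. Keeping is worth $\phi-1+1/m_j$. Swapping is worth $\phi-2$ if $f=0$, and $\phi-1+f/m_j$ otherwise. Hence $V=\phi-1+\max(f,1)/m_j$.

A Trade, Guess, or Drop step leads to a Guess, Check, or Draw state, where $V=\phi$. For these steps, (9) reads $Q=E\,\phi(s')-\mathrm{cost}$, which is the Bellman equation. For a Check step, the prize is paid exactly when the following Drop state has value $\phi-1$, so the equation holds there too.

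It remains to consider a Draw from a state with $K$ true claims. Suppose that slot $j$ is selected and has $f$ false literals. The spare is true with probability $1-f/m_j$, so the resulting Trade state has expected value

$$K+\Big(1-\frac f{m_j}\Big)-1+\frac{\max(f,1)}{m_j}=\begin{cases}K+1/m_j&\text{if claim } j\text{ is true,}\\K&\text{otherwise.}\end{cases}$$

Slot $j$ is selected with probability $m_j/(m+1)$. The expected value after the Draw is therefore $(mK+K)/(m+1)=K$, as required. **End of Proof.**

Drawing and trading multiply the value of the true claims by $(m+1)/m$, which exactly offsets the chance that the trial ends. Hiding one rewarding event behind a linear value function is an idea of Weisz et al. (2021), and offsetting amplification by termination is due to Wang et al. (2021). The new ingredient is the trading mechanism. It needs only $k$ table lookups, and each of them conceals an independent piece of the password.

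**Theorem 3** *For all $k\ge2$ and $b_1,\ldots,b_k\ge1$, there is a MAXQ graph of depth $k$, with at most $2(k+1)$ paths and with tables of at most $48B^32^{b_j}$ entries at level $j$, that has the following properties when the rewards of the Password domain are divided by $2k$.*

*(a) For every $z$, there is a correct normalized decomposition, and $H=12B^2$ bounds the expected length of a trial.*

*(b) If only the root is marked and $z$ is uniformly random, then for every learner and every $T$,*

$$\Pr\Big[L_T\ge\frac{T}{16kB}\Big]\ge1-\frac{T}{2^B}.$$

**Proof:** We work with unscaled rewards until the end. For each action $u$ and each parity, the root has a chain of nodes at levels $2,\ldots,k$ that ends in the leaf $u$. The composite nodes of a chain are terminated in states of the other parity, so every call lasts one step. (If $k=2$, the root's children are simply the leaves.) The graph can execute every policy of the MDP.

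Slot $j$ can hold fewer than $4B2^{b_j}$ different claims. Define the *descriptor* of slot $j$ for $(s,u)$ to be the claim that the slot will hold after the step. The one exception is when $u$ swaps that slot, in which case the descriptor is the present claim together with a swap symbol. Descriptors do not depend on $z$, and they take at most $8B2^{b_j}$ values. For each fixed $z$, the descriptor determines $v_j(s,u)$.

For $j\ge2$, the table at level $j$ of a chain for $u$ is indexed by the descriptor of slot $j$, and it holds $v_j(s,u)$. Each table of the root is indexed by the descriptor of slot 1, the spare if the phase is 2, 3, or 4, and the cost. It holds $v_1+\sigma-\mathrm{cost}$, and its size is at most

$$8B2^{b_1}(2B+1)(k+2)\le48B^32^{b_1}.$$

For $j\ge2$, let the portion $R_j$ be $1$ if the claim in slot $j$ of $s'$ is true, and $0$ otherwise. Give the remainder to the root. Equation (2) holds for $j\ge2$ by the definition of $v_j$. It holds for the root by Lemma 1 and the Bellman equation. Since $\sum_j|R_j|\le2k-1$, this proves (a).

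For (b), couple the learner's run with a run in the domain that never pays a prize. The second run is independent of $z$, and the two runs agree until a Check step at which the guesses spell $z$. In $T$ steps, the second run checks at most $T$ strings. Hence

$$\Pr[\text{a prize is paid within }T\text{ steps}]\le T/2^B. \tag{10}$$

Suppose that no prize is paid. At least one initial claim is true, so by Lemma 1 each trial begun adds at least $1$ to $L_T$. Each Trade adds at least $1/2$. Every step either belongs to a round in which a Trade has been made, or is one of at most $B+1$ other steps of its trial (the initial guesses and a last Draw). Thus $T$ is at most $4B$ times the number of trials and Trades combined, and $L_T\ge T/(8B)$. Dividing by $2k$ gives (b). **End of Proof.**

The learner in this theorem may know everything except $z$, including the transition probabilities. Inequality (10) holds even if it can simulate steps from states of its own choosing.

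The decomposition can also be expressed by markers of the simplest kind. For each $j\ge2$, a step emits a unit reward labeled with the claim in slot $j$, and a fixed charge to the root cancels these rewards. The unit reward belongs to level $j$ if its label is true, and to the root otherwise. So the learner can narrow the responsibility for every reward down to two nodes, and this does not help it.

With $b_1=\cdots=b_k=1$, the graph has $N=O(k^4)$ entries. With markers, Theorem 2 brings the regret per step below $1/(16kB)$ in polynomially many steps. Without them, this takes $\Omega(2^k)$ steps.

The same comparison shows that the markers themselves cannot be learned.

**Corollary 1** *Suppose that after $T$ unmarked steps in the problems of Theorem 3, an algorithm outputs portions for the non-root nodes. Suppose that with probability at least $1/2$, these portions, with the remainder given to the root, form a correct normalized decomposition. Then $T\ge2^B/3-B^{O(1)}\sum_j2^{b_j}$.*

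**Proof:** Start a new trial, and run the algorithm of Section 4 with all nodes marked according to the output. If the output is correct and normalized, Theorem 2 gives $T'=B^{O(1)}\sum_j2^{b_j}$ such that $L_{T'}<T'/(16kB)$ with probability at least $2/3$. By the proof of Theorem 3, a prize has then been paid. So (10) gives $1/3\le(T+T')/2^B$. **End of Proof.**

We can now show that the quantity $Z$ in Theorem 2 is the right one for every pattern of marked levels. Fix a depth $D\ge2$, table sizes $n_1,\ldots,n_D$, and a set of marked levels that includes the first. Cutting above each marked level divides the levels into groups. Put

$$Z_0=\sum_{\text{groups }J}\ \prod_{j\in J}n_j,\qquad\lambda=\log_2Z_0 .$$

Consider all problems whose graph has $D$ levels, at most $2(D+1)$ paths, and tables of at most these sizes, and which have $H\le12\lambda^2$ and a correct normalized decomposition. The *learning time* of this class is the least $T$ for which some learner achieves $L_T\le T/(32D\lambda)$ with probability at least $2/3$ on every problem in it.

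**Corollary 2** *Suppose that $n_j\ge96\lambda^3$ for all $j$. Then the learning time lies between $Z_0/\lambda^{c}$ and $Z_0\lambda^{c}$, where $c$ depends only on $D$.*

**Proof:** Every problem in the class has $Z\le2(D+1)Z_0$, so Theorem 2 gives the upper bound. For the lower bound, let $J$ be the group with the largest product. That product is at least $Z_0/D$.

Suppose that $J$ has $k\ge2$ levels. Place the graph of Theorem 3 on these levels, with $b_j=\lfloor\log_2(n_j/(48\lambda^3))\rfloor$. Then $B\le\lambda$, and the tables fit. Above $J$, add a single chain of nodes that run for the whole trial. Below $J$, lengthen the one-step chains. Give all the added nodes zero portions and zero tables. The decomposition remains correct, and every marker reports either the whole reward or zero. Theorem 3(b) now gives

$$T\ge\tfrac23\,2^B\ge\tfrac23\prod_{j\in J}\frac{n_j}{96\lambda^3}.$$

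Suppose instead that $J$ is a single level $j$. Use two chains and one-step trials with $n_j$ equally likely starting states. In each state, one randomly chosen action of the two pays $1$, the other pays $0$, and the reward is assigned to level $j$. If $T\le n_j/10$, each step visits a new state with probability at least $0.9$, so $E\,L_T\ge0.45\,T$. Since $L_T\le T$, Markov's inequality applied to $T-L_T$ bounds the probability of success by $0.55/(1-1/64)<2/3$. **End of Proof.**

Dietterich's markers were chosen to meet a weaker requirement than correctness: the tables should be able to hold the completion functions of the policy being learned. For a hierarchical policy $\pi$, the completion function $C_i^\pi(s,a)$ is the expected total of node $i$'s portions while $a$ runs, plus the expected value of $V_i^\pi$ where $a$ returns. The policy is *recursively optimal* if every node chooses a child that maximizes $V_a^\pi(s)+C_i^\pi(s,a)$. Our last theorem shows that the weaker requirement does not suffice for efficient learning.

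**Theorem 4** *There is a graph of depth $2k$, with $N\le B^{O(1)}\sum_j2^{b_j}$, and a family of problems indexed by $z$, with $H=12B^2$ and normalized decompositions, that have the following properties. Every non-root node has a unique locally optimal policy. Every recursively optimal policy is optimal, and the tables represent its value function exactly. Yet even with all nodes marked, for uniformly random $z$, every learner has $L_T\ge T/(32kB)$ with probability at least $1-2T/2^B$.*

**Proof:** Add to the state of the Password domain a flag that is raised independently at each step with probability $2^{-B}$. The flag affects neither the other variables nor the total reward.

In each chain of Theorem 3, make level $k$ composite, and place below it one level of *reporters* for each slot $j=2,\ldots,k$. A reporter for slot $j$ has one child for each number $a_j\in\{0,1/m_j,\ldots,1\}$. These children are shared among the chain's reporters for slot $j$. They are reporters for slot $j+1$ if $j<k$, and copies of the primitive action $u$ if $j=k$. Reporters have the same termination set as their chain, and their tables are indexed by the descriptor of their slot. The graph has $B^{O(1)}$ Q nodes.

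The node at level $j$, for $2\le j\le k$, receives the reported number $a_j$ as its portion. The reporter for slot $j$ receives $1$ if the flag is raised in $s'$ and $a_j=v_j(s,u)$, and $0$ otherwise. The leaves receive nothing, and the root receives the remainder. Dividing by $4k$ normalizes the decomposition. We give the values before this division.

Work upward from the leaves. All children of a reporter have equal value, so its unique best choice is the truthful report $a_j=v_j(s,u)$. Its completion function is $2^{-B}$ for that child and zero for the others. Under truthful reports, the completion function at level $j$ is $v_j$. The root faces the original Password domain, so its locally optimal policies are optimal. By Lemma 1, its completion function is $v_1+\sigma-\mathrm{cost}-(k-1)2^{-B}$. All of these functions fit the tables.

Until a flag is raised or a prize is paid, every portion is a function of the state and of the learner's own choices, and this function does not involve $z$. The coupling used for (10) shows that with probability at least $1-2T/2^B$, neither event occurs within $T$ steps. The regret bound follows as in Theorem 3. **End of Proof.**

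## 6 Concluding Remarks

This paper has determined the worst-case cost of hierarchical credit assignment, up to polylogarithmic factors at every fixed depth. Correct markers exist whenever the graph can hold the optimal action values. Levels that the markers separate add their table sizes, and levels that they do not separate multiply them. No general algorithm can recover the markers with experience polynomial in the size of the hierarchy.

The results have limits. We have not optimized the dependence on $H$ and $\epsilon$. Theorem 2 does not cover decompositions in which a parent pays for its child's mistakes, as happens when a detour wastes fuel in Dietterich's Taxi domain. Theorem 4 shows that a comparable guarantee for that case needs a further assumption.

The lower bound also leaves room for autonomous methods in special classes. For deterministic fixed-horizon problems whose optimal action values lie in a known linear space of dimension $N$, the algorithm of Wen and Van Roy (2017) acts optimally in all but $N$ trials. By Theorem 1, it applies to deterministic fixed-horizon hierarchies that have a correct decomposition, and it needs no markers. Polynomial bounds are also known when the action values of *every* policy are linear (Weisz, György, & Szepesvári, 2023). Without structure of this kind, the reward decomposition is prior knowledge that the learner cannot cheaply replace.

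## References

Bertsekas, D. P., & Tsitsiklis, J. N. (1996). *Neuro-Dynamic Programming*. Athena Scientific.

Dietterich, T. G. (1998). The MAXQ method for hierarchical reinforcement learning. *ICML-98*.

Dietterich, T. G. (2000). Hierarchical reinforcement learning with the MAXQ value function decomposition. *J. Artif. Intell. Res.*, *13*, 227–303.

Dong, S., Van Roy, B., & Zhou, Z. (2019). Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.

Jin, C., Allen-Zhu, Z., Bubeck, S., & Jordan, M. I. (2018). Is Q-learning provably efficient? *NeurIPS*, *31*.

Jong, N. K., & Stone, P. (2008). Hierarchical model-based reinforcement learning: R-MAX + MAXQ. *ICML-08*.

Jonsson, A., Kaufmann, E., Tedeschi, G., & Steccanella, L. (2026). Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294.

Ng, A. Y., Harada, D., & Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. *ICML-99*.

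Parr, R., & Russell, S. (1998). Reinforcement learning with hierarchies of machines. *NIPS*, *10*.

Robert, A., Pike-Burke, C., & Faisal, A. A. (2023). Sample complexity of goal-conditioned hierarchical reinforcement learning. *NeurIPS*, *36*.

Russell, S., & Zimdars, A. L. (2003). Q-decomposition for reinforcement learning agents. *ICML-03*.

Strehl, A. L., Li, L., Wiewiora, E., Langford, J., & Littman, M. L. (2006). PAC model-free reinforcement learning. *ICML-06*.

Sutton, R. S., Precup, D., & Singh, S. (1999). Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artif. Intell.*, *112*, 181–211.

van Seijen, H., Fatemi, M., Romoff, J., Laroche, R., Barnes, T., & Tsang, J. (2017). Hybrid reward architecture for reinforcement learning. *NIPS*, *30*.

Wang, Y., Wang, R., & Kakade, S. M. (2021). An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. *NeurIPS*, *34*.

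Weisz, G., Amortila, P., & Szepesvári, C. (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT-21*.

Weisz, G., György, A., & Szepesvári, C. (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*, *36*.

Weisz, G., Szepesvári, C., & György, A. (2022). TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT-22*.

Wen, Z., Precup, D., Ibrahimi, M., Barreto, A., Van Roy, B., & Singh, S. (2020). On efficiency in hierarchical reinforcement learning. *NeurIPS*, *33*.

Wen, Z., & Van Roy, B. (2017). Efficient reinforcement learning in deterministic systems with value function generalization. *Math. Oper. Res.*, *42*(3), 762–782.
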